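\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Head-on multipeakon collisions]{Head-on multipeakon collisions: a comparison principle and time-optimal control by weak forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cie\'slak and Das showed that, with opposite and sufficiently strong controls, two peakons collide fastest when the left peak is raised and the right one is lowered at full strength. We ask what remains of this rule for $n$ peakons. Call a multipeakon head-on if all its peaks lie to the left of all its troughs. We prove that its collision time strictly decreases when any one amplitude grows in modulus. It follows that, under forces which are weak enough for the given head-on datum, the constant strategy is the unique time-optimal one. Both restrictions are needed: every other colliding sign pattern has data which require a switching under arbitrarily weak forces, and under strong forces a head-on three-peakon may collide sooner if it is pushed less. For head-on data and forces proportional to the amplitudes, we solve the problem for every control bound. Finally, we extend the comparison principle to the breaking time of strong solutions of the Camassa-Holm equation whose initial momentum is in $L^1\cap L^2$ and changes sign once, from positive to negative.
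\end{abstract}
\maketitle

\section{Introduction}

The Camassa-Holm equation \cite{CH},
\begin{equation}\label{CH}
u_t-u_{xxt}+3uu_x-2u_xu_{xx}-uu_{xxx}=0,
\end{equation}
is a shallow water model in which waves can break. Its simplest breaking waves are found among the multipeakons
\begin{equation}\label{mp}
u(x,t)=\sum_{i=1}^n p_i(t)e^{-|x-q_i(t)|},\qquad q_1<\dots<q_n.
\end{equation}
Their amplitudes and positions follow Hamilton's equations for
\begin{equation}\label{H}
H(p,q)=\frac12\sum_{i,j=1}^n p_ip_je^{-|q_i-q_j|},
\end{equation}
and breaking takes the form of a collision, that is, two of the positions meet.

Beals, Sattinger and Szmigielski \cite{BSS} integrated this system. A collision occurs exactly when a positive amplitude stands to the left of a negative one, and it takes place at a zero of a Hankel determinant built from spectral data. An explicit upper bound for the collision time of two peakons is given in \cite{CK}. For smooth solutions the role of the amplitudes is played by the momentum $m=u-u_{xx}$. The corresponding sign criterion is due to McKean \cite{McK2}; see \cite{Co} for momenta with one change of sign, \cite{LYY} for nonintegrable momenta and \cite{McK1} for determinant formulae. A sharp lower bound for the breaking time was found by Danchin \cite{Da}, and upper bounds come from blow-up criteria such as that of Brandolese \cite{Br}. Each of these results concerns a single solution. We do not know of an earlier theorem which orders the breaking times of two solutions according to the order of their data.

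The need for such a theorem shows up in the work of Cie\'slak and Das \cite{CD}. They let two opposite forces, with a sufficiently large bound, act on the amplitudes of a two-peakon. The quickest collision is then obtained by raising the left peak and lowering the right one at full strength. Their key step is that the time left to the collision is monotone in the controlled variable, and they assume such monotonicity in their general principle \cite[Section 5]{CD}. This suggests a question. \emph{If there are more than two peakons, does a higher peak or a deeper trough still bring the collision forward, and is the constant strategy still optimal?} The equations do not suggest an answer, because neighbours of equal sign repel each other and exchange their amplitudes.

In this paper we answer the question. Section 2 contains the control problem and the main theorems. In Section 3 we prove monotonicity for head-on data, in which all positive amplitudes stand to the left of all negative ones. The reason is that the total amplitude of the left group is a power series in time whose coefficients are polynomials, with nonnegative coefficients, in the moduli of the initial amplitudes. The collision time is its radius of convergence. In Section 4 we deduce that the constant strategy is optimal for head-on data and weak forces. In Section 5 we show that neither of these two assumptions can be dropped. Section 6 gives two extensions. For head-on data and forces proportional to the amplitudes, we find the shortest collision time and decide exactly when the collision can be prevented. We also carry the comparison principle over to strong solutions of \eqref{CH} with momentum in $L^1\cap L^2$.

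Finally, let us say which tools are borrowed. The peakon system is a Toda flow \cite{RB}, and Toda flows are solved by factorizing a matrix exponential, with blow-up at the zeros of principal minors; see \cite{KS} and, for \eqref{CH}, \cite{Li}. Lemma \ref{tau} is a version of this known fact. The passage from a linear system to a matrix Riccati equation is classical \cite{Re}. That peakons collide in pairs is known from \cite{BSS}. That collisions can be regularized is known too, see \cite{HR}; we use a substitution of Levi-Civita's type. The new observation is that for head-on data all coefficients of the Riccati equation have the same sign. Controllability of \eqref{CH} by distributed forces, which is a different problem, was studied by Glass \cite{Gl}.

\section{Multipeakon system with control parameters}

In this section we set up the control problem and state the main results.

Let $n\ge2$ and $\Omega=\{q\in\R^n:q_1<\dots<q_n\}$. Write $E_{ij}=e^{-|q_i-q_j|}$ and $s_{ij}=\sign(i-j)$, with $s_{ii}=0$. As in \cite[Proposition 2.1]{CD}, the source $2\sum_if_i(t)\delta(x-q_i)$ on the right-hand side of \eqref{CH} leads to the system
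\begin{equation}\label{sys}
\dot q_i=\sum_{j}E_{ij}p_j,\qquad \dot p_i=p_iv_i+f_i,\qquad\text{where } v_i=\sum_js_{ij}E_{ij}p_j.
\end{equation}
Its Hamiltonian is $H-\sum_if_iq_i$. The controls of \cite{CD} are $a_i=-2f_i$, with $n=2$ and $a_1=-a_2$.

A control is a function $f\in L^\infty((0,\infty);\R^n)$, and $\|f\|_\infty=\max_i\|f_i\|_\infty$. For a given datum $(p,q)\in\R^n\times\Omega$, let $[0,T[f])$ be the maximal interval on which \eqref{sys} has a solution in $\R^n\times\Omega$. The solution with $f=0$ is called free, and we write $T(p,q)$, or just $T$, for $T[0]$. The free flow preserves $H$, the sum $\sum_ip_i$ and the sign of each $p_i$. We put $|p|_1=\sum_i|p_i|$.

\begin{rem}\label{coll}
If $T[f]<\infty$, then $u$ and $\dot q$ are bounded on $[0,T[f])$, $p$ is unbounded, and $q(t)$ tends to a point of $\partial\Omega$. Thus $T[f]$ is the time of the first collision.
\end{rem}
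\begin{proof}
The kernel $e^{-|x-y|}$ is positive definite, so $|u|\le\sqrt{2H}$. Since $\dot q_i=u(q_i,t)$ and $\dot H=\sum_if_i\dot q_i$, the quantities $H$, $u$, $\dot q$ are bounded and $q(t)$ converges. If the limit were in $\Omega$, the bound on $H$ would bound $p$ and the solution could be continued. If $p$ were bounded, the inequality $|\dot q_{i+1}-\dot q_i|\le|p|_1(q_{i+1}-q_i)$ would put the limit in $\Omega$.
\end{proof}

We shall use two symmetries of \eqref{sys}, the reflection and the scaling
\begin{equation}\label{sym}
(p_i,q_i,f_i)\mapsto-(p_{n+1-i},q_{n+1-i},f_{n+1-i}),\qquad (p,q,f)(t)\mapsto(\lambda p,q,\lambda^2f)(\lambda t),\quad\lambda>0.
\end{equation}

\begin{definition}
For $k\in\{1,\dots,n-1\}$ put $\eps_i=1$ if $i\le k$ and $\eps_i=-1$ if $i>k$. A datum $(p,q)$ is \emph{head-on with index $k$} if $\eps_ip_i>0$ for all $i$.
\end{definition}

The first theorem is the comparison principle. Its second part says that, among all ways of assigning signs to given moduli, the earliest collision is obtained with a single change of sign.

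\begin{thm}\label{A}
\begin{itemize}
\item[i)] On the set of head-on data with index $k$ the function $T$ is finite and real-analytic, and
\[
\frac{\partial T}{\partial|p_i|}<0,\qquad i=1,\dots,n.
\]
Moreover, $T$ is nondecreasing in each gap $q_{i+1}-q_i$, and $\ln T$ is a concave function of $(\ln|p_1|,\dots,\ln|p_n|,q)$.
\item[ii)] Let $(p,q)$ be any datum and let $h_i>0$ satisfy $|p_i|\le h_i$. Then
\[
T(p,q)\ge\min_{1\le k<n}T\big((h_1,\dots,h_k,-h_{k+1},\dots,-h_n),q\big).
\]
\end{itemize}
\end{thm}

A control is called time-optimal if it minimizes $T[f]$ under the given constraints. Controls which agree almost everywhere up to the collision are identified.

\begin{thm}\label{B}
For every head-on datum there is $\alpha_0>0$ with the following property. If $\|f\|_\infty,\|g\|_\infty\le\alpha_0$ and $\eps_if_i\le\eps_ig_i$ for all $i$, then
\[
T[g]\le T[f]<\infty,
\]
and equality holds only if $f=g$ almost everywhere on $(0,T[f])$.

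In particular, under constraints $|f_i|\le\alpha_i$ with $0\le\alpha_i\le\alpha_0$, the constant control $f_i=\eps_i\alpha_i$ is the unique time-optimal one, and $f_i=-\eps_i\alpha_i$ is the unique control which delays the collision most.
\end{thm}

The number $\alpha_0$ depends on the datum, and our proof gives no formula for it. By \eqref{sym}, the number $\lambda^2\alpha_0$ serves for $(\lambda p,q)$. So the theorem applies to any prescribed bounds once the wave is scaled to be tall enough. The third theorem shows that its assumptions cannot be removed.

\begin{thm}\label{C}
\begin{itemize}
\item[i)] Take a sequence of $n$ signs which contains a consecutive pair $(+,-)$ and is not head-on. There are a datum with these signs and an index $j$ such that $\partial T/\partial p_j$ takes both signs along the free trajectory. For this datum and all small $\alpha>0$, every control which is time-optimal under $\|f\|_\infty\le\alpha$ has $f_j=\alpha$ on one time interval and $f_j=-\alpha$ on another. In particular, no constant control is time-optimal.
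\item[ii)] There are a head-on three-peakon with index $2$ and a control $g$ with $0\le\eps_ig_i\le1$ such that $T[g]<T[(1,1,-1)]$.
\end{itemize}
\end{thm}

We do not determine the optimal control for $n\ge3$ and strong forces.

\section{Monotonicity of the collision time}

In this section $f=0$, and we prove Theorem \ref{A}. Put
\[
\Gamma_{ij}=e^{-|q_i-q_j|/2},\qquad L=\Gamma\diag(p_1,\dots,p_n),\qquad M_l=p_1+\dots+p_l.
\]
Let $L_0$ be the initial value of $L$, and let $\tau_l(t)$ be the determinant of the upper left $l\times l$ block of $e^{-tL_0}$. It is an entire function of $t$. We need the following lemma for amplitudes of arbitrary sign, so we include its proof.

\begin{lemma}\label{tau}
For every datum,
\begin{equation}\label{tauM}
\tau_l(t)=\exp\Big(-\int_0^tM_l(s)\,ds\Big),\qquad 0\le t<T.
\end{equation}
Moreover, $T$ is the first positive zero of $\tau_1\cdots\tau_{n-1}$, and $T=\infty$ if there is none.
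\end{lemma}
\begin{proof}
For all $i,j,l$ we have
\begin{equation}\label{id}
\Gamma_{ij}\big[(s_{il}-s_{ij})E_{il}+(s_{jl}+s_{ij})E_{jl}\big]=(s_{il}+s_{jl})\Gamma_{il}\Gamma_{lj}.
\end{equation}
Indeed, this is symmetric in $i,j$ and obvious for $i=j$. For $i<j$ both sides equal $\Gamma_{ij}$ times $2E_{il}$, $1$, $0$, $-1$, $-2E_{jl}$ in the respective cases $l<i$, $l=i$, $i<l<j$, $l=j$, $l>j$. Multiplying \eqref{id} by $p_lp_j$ and summing over $l$, we get
\[
L_{ij}\big[v_i+v_j-s_{ij}(\dot q_i-\dot q_j)\big]=\sum_l(s_{il}-s_{lj})L_{il}L_{lj}.
\]
Since $\dot L_{ij}=L_{ij}\big[v_j-\frac12s_{ij}(\dot q_i-\dot q_j)\big]$, this says that
\[
\dot L=KL-LK,\qquad K_{ij}=\tfrac12s_{ij}L_{ij}-\tfrac12v_i\delta_{ij}.
\]
Let $\dot Q=KQ$ and $Q(0)=\mathrm{Id}$, so that $LQ=QL_0$. The matrices $R=Qe^{-tL_0/2}$ and $S=Qe^{tL_0/2}$ satisfy $\dot R=(K-\frac12L)R$ and $\dot S=(K+\frac12L)S$. Hence $R$ is upper triangular, $S$ is lower triangular, and
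\[
R_{ii}=\exp\Big(-\frac12\int_0^t(v_i+p_i)\,ds\Big),\qquad S_{ii}=\exp\Big(-\frac12\int_0^t(v_i-p_i)\,ds\Big).
\]
Now $e^{-tL_0}=S^{-1}R$ gives \eqref{tauM}. In particular no $\tau_l$ vanishes on $[0,T)$. If $T<\infty$, then by Remark \ref{coll} some $M_l=-\dot\tau_l/\tau_l$ with $l<n$ is unbounded, and so $\tau_l(T)=0$.
\end{proof}

Fix $k$ and define, from the initial data,
\[
N_{ij}=\Gamma_{ij}\,\eps_jp_j,\qquad N=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad\text{so that}\quad L_0=\begin{pmatrix}A&-B\\C&-D\end{pmatrix}.
\]
Here $A$ is of size $k\times k$. The datum is head-on with index $k$ exactly when all entries of $N$ are positive. The next lemma is the main step.

\begin{lemma}\label{pos}
There are polynomials $\Lambda_l$ with nonnegative coefficients, depending only on $n$ and $k$, such that for every datum the Taylor series of $M_k$ at $t=0$ is $\sum_{l\ge0}\Lambda_l(N)t^l$.
\end{lemma}
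\begin{proof}
Split the first $k$ columns of $e^{-tL_0}$ into an upper $k\times k$ block $U$ and a lower block $W$. Then $\dot U=-AU+BW$ and $\dot W=-CU+DW$. On $[0,T)$ we have $\det U=\tau_k>0$, and $X=-WU^{-1}$ solves
\begin{equation}\label{ric}
\dot X=C+DX+XA+XBX,\qquad X(0)=0.
\end{equation}
By \eqref{tauM},
\begin{equation}\label{MX}
M_k=-\tr(\dot UU^{-1})=\tr A+\tr(BX).
\end{equation}
The Taylor coefficients of $X$ are given by $X_0=0$, $X_1=C$ and
\[
(l+1)X_{l+1}=DX_l+X_lA+\sum_{a+b=l}X_aBX_b,\qquad l\ge1.
\]
No minus sign occurs here or in \eqref{MX}.
\end{proof}

We recall Pringsheim's theorem in the following form: a function which is real-analytic on $[0,T)$, and whose Taylor coefficients at $0$ are nonnegative, is the sum of its Taylor series on all of $[0,T)$.

We say that a free solution has a \emph{simple collision with index $k$} if $T<\infty$ and $M_l$ is bounded on $[0,T)$ for every $l\ne k$. By \eqref{tauM}, $M_l$ is bounded if and only if $\tau_l(T)\neq0$.

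\begin{proposition}\label{rad}
Let the datum be head-on with index $k$, and put $I=\sum_{i\le k<j}E_{ij}p_i|p_j|$. Then
\begin{equation}\label{bounds}
T\le\frac{\pi}{2\sqrt I},\qquad T\le\frac{\ln3+\frac12(q_j-q_i)}{\min(p_i,|p_j|)}\quad\text{for all } i\le k<j.
\end{equation}
The collision is simple with index $k$, and
\begin{equation}\label{CHad}
-\ln T=\limsup_{l\to\infty}\frac1l\ln\Lambda_l(N).
\end{equation}
\end{proposition}
\begin{proof}
By Pringsheim's theorem the series of $X$ and $M_k$ converge on $[0,T)$, and the entries of $X$ are nonnegative there. The matrix $B=(e^{q_i/2}e^{-q_j/2}|p_j|)$ has rank one, so $\tr(BXBX)=(\tr BX)^2$. Also $\tr(BC)=I$. Hence $y=\tr(BX)$ satisfies $\dot y\ge I+y^2$ and $y(0)=0$, which gives the first bound in \eqref{bounds}.

Label the rows of $X$ by $j>k$ and its columns by $i\le k$. By \eqref{ric}, the entry $x=X_{ji}$ satisfies $\dot x\ge\min(p_i,|p_j|)(\gamma+2x+\gamma x^2)$, where $\gamma=\Gamma_{ij}$ and the amplitudes are taken at $t=0$. The second bound follows from
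\[
\int_0^\infty\frac{dx}{\gamma+2x+\gamma x^2}=2\int_0^1\frac{dx}{\gamma+2x+\gamma x^2}\le\ln\Big(1+\frac2\gamma\Big)\le\ln\frac3\gamma.
\]
Since $|p|_1=2M_k-M_n$ is unbounded on $[0,T)$ and $M_n$ is constant, the radius of convergence of the series of $M_k$ is exactly $T$. This is \eqref{CHad}.

It remains to show that the collision is simple. Let $\nu_l\ge0$ be the order of the zero of $\tau_l$ at $T$. Then $M_l=\nu_l/(T-t)+O(1)$, so all amplitudes are $O(1/(T-t))$. Suppose that the smallest $j$ with $\nu_j\ge1$ satisfies $j<k$. Put
\[
d=q_{j+1}-q_j,\qquad a=\sum_{i\le j}p_ie^{q_i-q_j}\ \ge\ p_j\ \ge\ \frac1{T-t}-O(1).
\]
By \eqref{sys}, $2a\sinh d=e^d\dot q_j-\dot q_{j+1}$. The right-hand side is bounded, so $d\to0$. As $p_{j+1}>0$, for $t$ close to $T$ we obtain
\[
\frac{d}{dt}\ln\big(p_{j+1}e^{q_{j+1}}\big)=v_{j+1}+\dot q_{j+1}=p_{j+1}+2ae^{-d}\ge\frac{3}{2(T-t)}.
\]
Thus $p_{j+1}$ grows at least like $(T-t)^{-3/2}$, a contradiction. So $M_l$ is bounded for $l<k$. The reflection \eqref{sym} gives the same for $l>k$.
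\end{proof}

To differentiate $T$ we remove the singularity at a simple collision. We keep $(p_j,q_j)$ for $j\ne k,k+1$ and substitute
\begin{equation}\label{LC}
q_k=c-r^2,\qquad q_{k+1}=c+r^2,\qquad P=p_k+p_{k+1},\qquad \varrho=2r(p_{k+1}-p_k),
\end{equation}
with $r>0$. The substitution is canonical, because $p_k\,dq_k+p_{k+1}\,dq_{k+1}=P\,dc+\varrho\,dr$. With a prime denoting summation over indices other than $k$ and $k+1$, we find
\begin{equation}\label{Hreg}
\begin{split}
H={}&\frac12{\sum_{i,j}}'E_{ij}p_ip_j+\frac{P^2}{4}\big(1+e^{-2r^2}\big)+\frac{\varrho^2}{16}\,\frac{1-e^{-2r^2}}{r^2}\\
&+{\sum_j}'p_je^{-|q_j-c|}\Big(P\cosh r^2-\eps_j\varrho\,\frac{\sinh r^2}{2r}\Big).
\end{split}
\end{equation}
We now allow all real values of $r$. Then $H$ is real-analytic on the open set $\mathcal M\subset\R^{2n}$ defined by $q_1<\dots<q_{k-1}<c-r^2$ and $c+r^2<q_{k+2}<\dots<q_n$.

\begin{lemma}\label{reg}
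Suppose that a free solution has a simple collision with index $k$. Then it continues in $\mathcal M$ beyond $T$, with $r(T)=0$ and $\dot r(T)=\varrho(T)/4<0$. All nearby data have a simple collision with index $k$, and $T$ is real-analytic near the datum.
\end{lemma}
\begin{proof}
By assumption $P$ and the $p_j$ with $j\ne k,k+1$ are bounded. For $x\le q_k$ we can write $u=\sum'_jp_je^{-|x-q_j|}+b(t)e^{x-q_k}$, and $b$ is bounded because $u$ is. So $u$ is Lipschitz on $(-\infty,q_k]$ uniformly in $t<T$, and likewise on $[q_{k+1},\infty)$. Hence no gap other than the $k$-th can close, and $r\to0$ by Remark \ref{coll}. Conservation of \eqref{Hreg} now bounds $\varrho$. The solution stays in a compact subset of $\mathcal M$ and therefore continues.

At $r=0$ we have $\dot r=\partial_\varrho H=\varrho/4$. The set $\{r=\varrho=0\}$ is invariant, since $H$ is even in the pair $(r,\varrho)$. Therefore $\varrho(T)\ne0$, and so $\dot r(T)<0$. The last claims follow from the implicit function theorem, because each $M_l$ with $l\ne k$ is a sum of coordinates on $\mathcal M$.
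\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
i) Proposition \ref{rad} and Lemma \ref{reg} show that $T$ is finite and analytic. By \eqref{CHad}, $T$ does not increase when the entries $N_{ij}=|p_j|e^{-|q_i-q_j|/2}$ increase. So it is nonincreasing in each $|p_i|$ and nondecreasing in each gap.

On $\Omega$ every $\ln N_{ij}$ is a linear function of $(\ln|p_1|,\dots,\ln|p_n|,q)$. Hence $\Lambda_l(N)$ is a nonnegative combination of exponentials of linear functions, and its logarithm is convex. An upper limit of convex functions is convex, so $-\ln T$ is convex.

Let $\phi$ denote $-\ln T$ as a function of the single variable $\ln|p_i|$. It is convex, nondecreasing and analytic on $\R$. If $\phi'$ vanished at some point, it would vanish to the left of that point, and $\phi$ would be constant. But $\phi$ tends to $+\infty$ by the first bound in \eqref{bounds}. Thus $\phi'>0$.

ii) We may assume $T(p,q)<\infty$. Choose $k<n$ such that $M_k$ is unbounded. Let $\tilde N$ and $\tilde T$ correspond to the head-on datum with amplitudes $\eps_ih_i$. Then $|N_{ij}|\le\tilde N_{ij}$, so $|\Lambda_l(N)|\le\Lambda_l(\tilde N)$, and the Taylor series of $M_k$ converges for $|t|<\tilde T$. As $M_k$ is analytic and unbounded on $[0,T(p,q))$, this forces $T(p,q)\ge\tilde T$.
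\end{proof}

\section{Time-optimal control}

In this section we prove Theorem \ref{B}. Theorem \ref{A} tells us in which direction to push at each moment of the free motion. However, the derivatives $\partial T/\partial p_i$ tend to zero at the collision, so their signs could be lost under a small perturbation. The next lemma rules this out.

\begin{lemma}\label{sw}
Suppose that the free solution $(p(t),q(t))$ has a simple collision with index $k$ at time $T$. If $\|f\|_\infty$ is small, then $T[f]<\infty$ and there are continuous functions $\sigma_1^f,\dots,\sigma_n^f$ on $[0,T[f]]$ with the following properties.
\begin{itemize}
\item[a)] For every control $g$,
\begin{equation}\label{var}
\frac{d}{d\theta}T[f+\theta g]\Big|_{\theta=0}=-\int_0^{T[f]}\sum_i\sigma_i^f(t)g_i(t)\,dt.
\end{equation}
\item[b)] For $t<T$ we have $\sigma_i^0(t)=-\frac{\partial T}{\partial p_i}(p(t),q(t))$. As $\|f\|_\infty\to0$, $T[f]\to T$ and $\sigma_i^f\to\sigma_i^0$ uniformly on compact subsets of $[0,T)$.
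\item[c)] There is $\eta\in(0,T)$ such that $\eps_i\sigma_i^f>0$ on $[T-\eta,T[f])$ for all $i$ and all sufficiently small $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z$ and $Y_i$ be the Hamiltonian vector fields of $H$ and $-q_i$ on $\mathcal M$. They are analytic, the $Y_i$ have components in the momentum directions only, and $Y_i=\partial/\partial p_i$ for $r>0$. System \eqref{sys} becomes $\dot z=Z(z)+\sum_if_iY_i(z)$. Denote its solution by $z^f$.

By Lemma \ref{reg} we can choose $T_1>T$ such that $z^0$ exists on $[0,T_1]$ and $\dot r<0$ on $[T,T_1]$. For small $f$ the solution $z^f$ exists on $[0,T_1]$ and is uniformly close to $z^0$. Since $\dot r=\partial_\varrho H(z^f)$, the components $r$ are close in $C^1$. So $r$ has exactly one zero in $[0,T_1]$, and $\dot r<0$ there. This zero is $T[f]$, and it tends to $T$ as $\|f\|_\infty\to0$.

Let $\zeta$ solve on $[0,T_1]$ the linearized system
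\begin{equation}\label{lin}
\dot\zeta=\Big(DZ+\sum_if_i\,DY_i\Big)(z^f)\,\zeta,\qquad \zeta(T[f])=-\frac{1}{\dot r(T[f])}\,\frac{\partial}{\partial\varrho},
\end{equation}
and put $\sigma_i^f=dq_i(\zeta)$. As $\|f\|_\infty\to0$, $\zeta$ converges uniformly on $[0,T_1]$ to the solution for $f=0$.

The variation $z'=\partial_\theta z^{f+\theta g}|_{\theta=0}$ solves the equation in \eqref{lin} with the source $\sum_ig_iY_i$ and with $z'(0)=0$. The linearized flow preserves the symplectic form $\omega=\sum'_jdp_j\wedge dq_j+dP\wedge dc+d\varrho\wedge dr$. Therefore
\[
\frac{d}{dt}\omega(\zeta,z')=\sum_ig_i\,\omega(\zeta,Y_i)=-\sum_ig_i\sigma_i^f.
\]
At $t=T[f]$ we have $\omega(\zeta,z')=-dr(z')/\dot r$, which is the left-hand side of \eqref{var} by the implicit function theorem. This proves a). For $f=0$, take instead the homogeneous solution $z'$ which equals $Y_i$ at a time $t<T$. Then $\omega(\zeta,z')$ is constant, whence $\partial T/\partial p_i=-\sigma_i^0(t)$. This completes b).

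For c) we differentiate $\sigma_j^f$ twice. For every smooth function $\phi$ on $\mathcal M$ we have $\frac{d}{dt}d\phi(\zeta)=d(Z\phi)(\zeta)+\sum_if_i\,d(Y_i\phi)(\zeta)$. As $Y_iq_j=0$,
\begin{equation}\label{dd}
\dot\sigma_j^f=d(Zq_j)(\zeta),\qquad \ddot\sigma_j^f=d(Z^2q_j)(\zeta)+\sum_if_i\,d(Y_iZq_j)(\zeta).
\end{equation}
By \eqref{Hreg},
\[
H=H_0+\frac{\varrho^2}{8}-\frac{r\varrho}{2}{\sum_j}'\eps_jp_je^{-|q_j-c|}+O(r^2),
\]
where $H_0$ does not depend on $(r,\varrho)$ and $O(r^2)$ stands for $r^2$ times an analytic function. Together with \eqref{LC} this gives, for every $j$, including $k$ and $k+1$,
\[
Zq_j=w_j-\tfrac12\eps_je^{-|q_j-c|}\,r\varrho+O(r^2),
\]
with $w_j$ independent of $(r,\varrho)$. On $\{r=0\}$ the functions $q_j$, $Zq_j$ and $Zw_j$ do not depend on $\varrho$, while $Z^2q_j=Zw_j-\frac18\eps_je^{-|q_j-c|}\varrho^2$. Using the terminal condition in \eqref{lin} and $\dot r=\varrho/4$, we conclude that
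\begin{equation}\label{term}
\sigma_j^f(T[f])=\dot\sigma_j^f(T[f])=0,\qquad \ddot\sigma_j^0(T)=\eps_je^{-|q_j(T)-c(T)|}.
\end{equation}
By \eqref{dd}, $\ddot\sigma_j^0$ is continuous and $\ddot\sigma_j^f\to\ddot\sigma_j^0$ in $L^\infty(0,T_1)$. Hence there is $\eta>0$ such that $\eps_j\ddot\sigma_j^f>0$ almost everywhere on $[T-\eta,T+\eta]$ for all $j$ and all small $f$. Integrating twice from $T[f]$ gives c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
By Proposition \ref{rad}, Lemma \ref{sw} applies. The free solution stays head-on, so $\eps_i\sigma_i^0>0$ on $[0,T-\eta]$ by Theorem \ref{A}. By b) and c) there is $\alpha_0>0$ such that
\[
\eps_i\sigma_i^f>0\quad\text{on }[0,T[f])\qquad\text{whenever }\|f\|_\infty\le\alpha_0.
\]
Let $f,g$ be as in the theorem. By \eqref{var}, the function $\theta\mapsto T[f+\theta(g-f)]$ has a nonpositive derivative on $[0,1]$. So $T[g]\le T[f]$. In the case of equality the function is constant. Its derivative at $\theta=0$ then vanishes, which means that $f=g$ almost everywhere on $(0,T[f])$.
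\end{proof}

\begin{rem}\label{two}
For a head-on two-peakon the control $(\alpha_1,-\alpha_2)$ is time-optimal for all bounds $\alpha_1,\alpha_2\ge0$. Indeed, under any admissible control the functions $x=\max(p_1,0)$, $y=\max(-p_2,0)$ and $E=E_{12}$ satisfy
\[
\dot x\le xyE+\alpha_1,\qquad \dot y\le xyE+\alpha_2,\qquad \dot E\le(x+y)E(1-E),
\]
with equalities for $f=(\alpha_1,-\alpha_2)$. This system is cooperative, so by Kamke's comparison theorem no control brings $E$ to $1$ earlier. Three is therefore the smallest number of peakons for which Theorem \ref{C} ii) can hold.
\end{rem}

\section{Failure of the constant strategy}

This section contains the two constructions which prove Theorem \ref{C}.

\begin{proof}[Proof of Theorem \ref{C} i)]
We begin with $n=3$ and the signs $(-,+,-)$. By \eqref{tauM}, $\tau_1\ge1$ on $[0,T)$. Cramer's rule gives $\tau_2=\det(e^{-tL_0})\,\Theta$, where $\Theta(t)=(e^{tL_0})_{33}$. So $T$ is the first positive zero of $\Theta$, and when it is finite the collision is simple with index $2$.

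The function $\Theta$ is analytic in $t$, $p$, $\gamma=\Gamma_{12}$ and $\gamma'=\Gamma_{23}$, also at the boundary value $\gamma'=1$, where we now compute it. For $\gamma'=1$ we have $\Gamma=J^{\top}\hat\Gamma J$ and $J\diag(p)J^{\top}=\diag(p_1,p_2+p_3)$, with
\[
J=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad\hat\Gamma=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}.
\]
Put $\Phi(t)=\exp\big(t\hat\Gamma\diag(p_1,p_2+p_3)\big)\hat\Gamma$. Then $e^{tL_0}\Gamma=J^{\top}\Phi J$, and so
\[
\dot\Theta=p_3(e^{tL_0}\Gamma)_{33}=p_3\Phi_{22}.
\]
By Duhamel's formula $\partial_{p_1}\Phi_{22}=\Phi_{21}*\Phi_{12}$, where $*$ is the convolution on $[0,t]$.

Fix $\gamma\in(0,1)$ and take $p_1=p_2+p_3=-1$. Then $\Phi=-\frac{d}{dt}e^{-t\hat\Gamma}$, and $\Phi_{12}=\Phi_{21}=G'$ with $G(t)=e^{-t}\sinh\gamma t$. Hence
\[
\Theta(t)=1+p_3\big(1-e^{-t}\cosh\gamma t\big),\qquad \partial_{p_1}\Theta(t)=p_3\,(G*G)'(t).
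\]
The function $G*G$ is positive on $(0,\infty)$ and tends to $0$ at infinity, so $(G*G)'(t_0)<0$ for some $t_0>0$. Choose
\[
p_3=-\big(1-e^{-t_0}\cosh\gamma t_0\big)^{-1}<-1,\qquad p_2=-1-p_3>0.
\]
Then $t_0$ is the first zero of $\Theta$, and $\partial_t\Theta<0<\partial_{p_1}\Theta$ there. For $\gamma'$ slightly below $1$ we obtain a datum with $q\in\Omega$ and
\[
\frac{\partial T}{\partial p_1}=-\frac{\partial_{p_1}\Theta}{\partial_t\Theta}>0.
\]

Now take a general sequence of signs, with $(+,-)$ in places $k,k+1$. It is not head-on, so after a reflection we may assume that it has a minus in some place $j<k$. Put the three peakons found above in places $j,k,k+1$, and fill the other places with peakons of amplitude zero. These amplitudes remain zero and do not influence the other three. By Remark \ref{coll} the collision time is unchanged, and the collision is simple with index $k$. By Lemma \ref{reg}, this and the inequality $\partial T/\partial p_j>0$ persist when the zeros are replaced by small amplitudes of the required signs.

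For the resulting datum, Lemma \ref{sw} shows that $\sigma_j^f<0$ near $t=0$ and $\sigma_j^f>0$ on $[T-\eta,T[f])$, for all small $f$. With $f=0$ this is the first claim. Let $f$ be time-optimal under $\|f\|_\infty\le\alpha$, with $\alpha$ small. The derivative \eqref{var} in the direction $g-f$ is nonnegative for every admissible $g$. Hence $f_j=\alpha\sign\sigma_j^f$ almost everywhere on $\{\sigma_j^f\ne0\}$.
\end{proof}

The idea of the second construction is to let the middle peak wait until the rear one has caught up with it. For some time afterwards the two move as one peakon, on which twice the force acts.

\begin{proof}[Proof of Theorem \ref{C} ii)]
Let $\lambda$ be large. We first start from rest, with
\[
p(0)=0,\qquad q(0)=\big(0,\ \lambda,\ \tfrac{11}{6}\lambda^2+2\lambda\big).
\]
Put $d_1=q_2-q_1$ and $d_2=q_3-q_2$. The sign $\approx$ will mean equality up to an error $O(e^{-\lambda/4})$, uniformly in time.

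Consider $f=(1,1,-1)$. As long as $t\le2\lambda$, $|p_i|\le3\lambda$ and $d_1,d_2\ge\lambda/2$, all interaction terms in \eqref{sys} are $O(\lambda^2e^{-\lambda/2})$. Hence
\[
p_i\approx\eps_it,\qquad d_1\approx\lambda,\qquad d_2\approx\tfrac{11}6\lambda^2+\lambda-t^2.
\]
These estimates improve the assumed bounds up to $t=\lambda\sqrt{11/6}$. By continuity,
\begin{equation}\label{slow}
T[(1,1,-1)]>\lambda\sqrt{11/6}.
\end{equation}

Next let $t_1=4\lambda/3$ and
\[
g=(1,0,-1)\ \text{ on }[0,\lambda],\qquad g=(1,1,-1)\ \text{ on }(\lambda,t_1],\qquad g=0\ \text{ afterwards}.
\]
By \eqref{sys} we have $p_1,p_2\ge0\ge p_3$, and $p_2=0$ on $[0,\lambda]$. We work as long as $t\le t_1$, $|p_i|\le3\lambda$ and $d_2\ge\lambda$. By Remark \ref{coll} no collision occurs in this range. The interaction of the first two peakons cancels in $M_2=p_1+p_2$, so
\[
M_2\approx\max(t,2t-\lambda),\qquad p_3\approx-t,\qquad q_3\approx q_3(0)-t^2/2.
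\]
Moreover,
\[
\frac{d}{dt}\ln\big(e^{d_1}-1\big)=p_2-p_1+p_3e^{-d_2}.
\]
The right-hand side is at most $-M_2$ on $[0,\lambda]$, and at most $M_2$ afterwards. So $d_1\le\lambda$ on $[0,\lambda]$, while for $t\ge\lambda$
\[
\ln\big(e^{d_1}-1\big)\le\lambda-\tfrac12\lambda^2+\tfrac49\lambda^2+1\le-\lambda.
\]
In both periods $\dot q_1=M_2-p_2(1-e^{-d_1})+p_3e^{-d_1-d_2}=M_2+O(\lambda e^{-\lambda})$. Consequently $q_1\approx t^2/2$ for $t\le\lambda$, and $q_1\approx t^2-\lambda t+\lambda^2/2$ for $t\ge\lambda$. It follows that $d_2\ge2\lambda-1$ and $|p_i|\le2\lambda$, so all the estimates hold up to $t_1$. At that time the state is head-on, and
\[
q_3-q_1\approx2\lambda,\qquad p_1+p_2\approx\tfrac53\lambda,\qquad p_3\approx-\tfrac43\lambda.
\]
In particular $q_3-q_1<3\lambda$, $\max(p_1,p_2)>\lambda/2$ and $|p_3|>\lambda/2$. The second bound in \eqref{bounds} gives
\begin{equation}\label{fast}
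T[g]\le\tfrac43\lambda+4.
\end{equation}
Since $16/9<11/6$, this is less than $\lambda\sqrt{11/6}$ for large $\lambda$. Fix such a $\lambda$. By continuous dependence on the data, \eqref{slow} and the strict inequalities at time $t_1$, and with them \eqref{fast}, remain true for $p(0)=(\delta,\delta,-\delta)$ with $\delta>0$ small.
\end{proof}

\section{Comparison principle for other controls and more general data}

We end with two further uses of Section 3. First, let the forces be proportional to the amplitudes,
\begin{equation}\label{prop}
f_i=b_i(t)p_i,\qquad|b_i|\le\beta,
\end{equation}
with measurable $b_i$. In other words, each peak can be amplified or damped separately. Here no smallness is needed, and the value function is a function of $T$ alone.

\begin{proposition}
Let $\beta>0$, and take a head-on datum with free collision time $T$. The shortest collision time under \eqref{prop} is
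\[
\beta^{-1}\ln(1+\beta T),
\]
and it is attained only by $b_1=\dots=b_n=\beta$. The collision can be avoided for all time if and only if $\beta T\ge1$. If $\beta T<1$, the longest collision time is $-\beta^{-1}\ln(1-\beta T)$, and it is attained only by $b_1=\dots=b_n=-\beta$.
\end{proposition}
\begin{proof}
The solution stays head-on on its maximal interval $[0,t^*)$. Put $V(t)=T(p(t),q(t))$. By Theorem \ref{A} the numbers $-p_i\partial_{p_i}T/T$ are positive. They add up to $1$, because $T$ is homogeneous of degree $-1$ in $p$ by \eqref{sym}. Let $\bar b(t)$ be the mean of the $b_i(t)$ with these weights. Then $\dot V=-1-\bar bV$, that is,
\begin{equation}\label{V}
V(t)\exp\Big(\int_0^t\bar b\Big)=V(0)-\int_0^t\exp\Big(\int_0^s\bar b\Big)ds.
\end{equation}

Suppose that $t^*<\infty$. By \eqref{V}, $V$ has a limit at $t^*$. With $I$ evaluated at the current state, \eqref{sys} and \eqref{bounds} give
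\[
\frac{d}{dt}|p|_1=2I+\sum_ib_i|p_i|\le\frac{\pi^2}{2V^2}+\beta|p|_1.
\]
If the limit were positive, $p$ and $f$ would be bounded, contrary to Remark \ref{coll}. So $V\to0$, $V\sim t^*-t$ and $|p|_1=O(1/(t^*-t))$. The inequality $|\dot H|\le\beta|p|_1\sqrt{2H}$ now shows that $\sqrt H$, and hence $\dot q$, grows at most logarithmically. Thus $q$ converges. Its limit lies in $\partial\Omega$, since otherwise $|p|_1=O(\sqrt H)$ and Gronwall's lemma would bound $p$. So $t^*$ is a collision time.

As $V>0$ on $[0,t^*)$, we conclude that $t^*$ is the zero of the right-hand side of \eqref{V}, and that $t^*=\infty$ if there is none. The last integral in \eqref{V} lies between $(1-e^{-\beta t})/\beta$ and $(e^{\beta t}-1)/\beta$. It equals the first of these only if all $b_i=-\beta$, and the second only if all $b_i=\beta$, almost everywhere on $(0,t)$. All the claims follow.
\end{proof}

Second, we pass from multipeakons to strong solutions of \eqref{CH}. For $m_0\in L^1\cap L^2(\R)$ let $u_0=\frac12e^{-|x|}*m_0\in H^2$. We recall some standard facts, see \cite{LO,Co} or the summary in \cite[Section 2]{LYY}. There is a unique maximal solution $u\in C([0,\mathcal T);H^2)$, where $\mathcal T=\mathcal T(m_0)\in(0,\infty]$. It depends continuously on $u_0$ and conserves the $H^1$ norm. If $\mathcal T<\infty$, then $u_x$ is unbounded. The characteristics $\dot y=u(y,t)$, $y(\eta,0)=\eta$, form increasing $C^1$ diffeomorphisms of $\R$, and along them
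\begin{equation}\label{slope}
\frac{d}{dt}u_x=-\frac12u_x^2+h,\qquad h=u^2-\frac12e^{-|x|}*\Big(u^2+\frac12u_x^2\Big).
\end{equation}
For smooth data $m(y,t)y_\eta^2=m_0$. With $w=1/y_\eta$ and $d\mu=\frac12m_0\,d\eta$ this yields
\begin{equation}\label{rep}
u(x,t)=\int e^{-|x-y(\eta,t)|}\,w(\eta,t)\,d\mu(\eta),
\end{equation}
and \eqref{rep} extends to all $m_0\in L^1\cap L^2$ by continuous dependence.

\begin{thm}\label{D}
Let $m_0,\rho\in L^1\cap L^2(\R)$ satisfy $|m_0|\le\rho$. For $\xi\in\R$ put $\rho^\xi(x)=\sign(\xi-x)\rho(x)$.
\begin{itemize}
\item[i)] If $m_0\ge0$ on $(-\infty,\xi)$ and $m_0\le0$ on $(\xi,\infty)$, then $\mathcal T(m_0)\ge\mathcal T(\rho^\xi)$.
\item[ii)] Without any sign condition, $\mathcal T(m_0)\ge\inf_{\xi}\mathcal T(\rho^\xi)$.
\end{itemize}
\end{thm}
\begin{proof}
Put $s(\eta,\eta')=\sign(\eta-\eta')$ and $e(\eta,\eta')=\exp\big(-s(\eta,\eta')(y(\eta)-y(\eta'))\big)$. By \eqref{rep} we have the following system, which goes back to Camassa \cite{Ca}:
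\begin{equation}\label{lag}
\dot y(\eta)=\int e(\eta,\eta')w(\eta')\,d\mu(\eta'),\qquad \dot w(\eta)=w(\eta)\int s(\eta,\eta')e(\eta,\eta')w(\eta')\,d\mu(\eta').
\end{equation}
It is an ordinary differential equation for $(y-\mathrm{id},w)$ in the Banach space $C_b(\R)^2$, with an analytic right-hand side. Its solution is therefore analytic in time (compare \cite{GS}), and so is
\[
F_\xi(t)=\int_{(-\infty,\xi]}w(\eta,t)\,d\mu(\eta),\qquad 0\le t<\mathcal T(m_0).
\]

\emph{Step 1. Positivity of the Taylor coefficients.} Fix $\xi$. Let $\eps(\eta)=1$ for $\eta\le\xi$ and $\eps(\eta)=-1$ for $\eta>\xi$. Differentiating with the help of \eqref{lag}, we see by induction that $F_\xi^{(l)}(t)$ is the integral, over $\eta_0\le\xi$ and against $\prod_{a=0}^lw(\eta_a)\,d\mu(\eta_a)$, of a polynomial in the quantities $s(\eta_a,\eta_b)$ and $e(\eta_a,\eta_b)$. This polynomial does not depend on $\mu$. Setting $t=0$ and symmetrizing, we obtain
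\begin{equation}\label{ker}
F_\xi^{(l)}(0)=\int_{\R^{l+1}}\kappa_l(\eta_0,\dots,\eta_l)\prod_{a=0}^l\eps(\eta_a)\,d\mu(\eta_a),
\end{equation}
where $\kappa_l$ is a bounded symmetric Borel function independent of $\mu$.

We claim that $\kappa_l\ge0$. Given $\eta_0,\dots,\eta_l$, choose $n$ and $q\in\Omega$ so that these points are among the $q_i$ and $q_k\le\xi<q_{k+1}$ for some $1\le k<n$. Let $p\in\R^n$ be arbitrary and $\mu=\sum_ip_i\delta_{q_i}$. The free multipeakon gives a solution of \eqref{lag} at the atoms, namely $y=q_i(t)$ and $w=\exp\int_0^tv_i$, and $F_\xi=M_k$. The computation leading to \eqref{ker} applies to it without change. By Lemma \ref{pos},
\[
\sum_{i_0,\dots,i_l}\kappa_l(q_{i_0},\dots,q_{i_l})\prod_{a=0}^l\eps_{i_a}p_{i_a}=l!\,\Lambda_l(N).
\]
The right-hand side is a polynomial in the variables $\eps_ip_i$ with nonnegative coefficients. Since $\kappa_l$ is symmetric, $\kappa_l(\eta_0,\dots,\eta_l)$ is a positive multiple of one of these coefficients. This proves the claim.

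Let $\tilde F_\xi$ correspond to the datum $\rho^\xi$. By \eqref{ker}, $|F_\xi^{(l)}(0)|\le\tilde F_\xi^{(l)}(0)$. By Pringsheim's theorem the Taylor series of $\tilde F_\xi$, and hence that of $F_\xi$, converges for $|t|<\mathcal T(\rho^\xi)$. We may assume from now on that $\mathcal T=\mathcal T(m_0)<\infty$, and we have shown that
\begin{equation}\label{impl}
F_\xi\text{ is unbounded on }[0,\mathcal T)\quad\Longrightarrow\quad\mathcal T\ge\mathcal T(\rho^\xi).
\end{equation}

\emph{Step 2. Proof of i).} By \eqref{lag} and antisymmetry, $\int w\,d\mu$ is constant. Under the sign condition, \eqref{rep} gives $|u_x|\le\int w\,d|\mu|=2F_\xi-\mu(\R)$. So $F_\xi$ is unbounded and \eqref{impl} applies.

\emph{Step 3. Proof of ii).} We look for a characteristic on which the wave breaks. By \eqref{slope}, the function $\chi=\sqrt{y_\eta}$ satisfies
\[
u_x(y,t)=2\dot\chi/\chi,\qquad\ddot\chi=\tfrac12h(y,t)\chi,\qquad\chi(\eta,0)=1,\quad\dot\chi(\eta,0)=\tfrac12u_0'(\eta).
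\]
The coefficient $h$ is bounded in terms of the $H^1$ norm. For each $t<\mathcal T$ it is continuous in $\eta$ and vanishes at infinity, as does $u_0'$. By dominated convergence and Gronwall's lemma, $\chi$ and $\dot\chi$ extend continuously to $[-\infty,\infty]\times[0,\mathcal T]$, with $\chi=1$ at $\eta=\pm\infty$. As $u_x$ is unbounded, $\chi(\xi,\mathcal T)=0$ for some $\xi\in\R$. Uniqueness for the linear equation gives $\dot\chi(\xi,\mathcal T)\ne0$, so $u_x(y(\xi,t),t)\sim-2/(\mathcal T-t)$. Finally, \eqref{lag} and \eqref{rep} give
\[
\dot F_\xi=-\iint_{\eta\le\xi<\eta'}e^{y(\eta)-y(\eta')}w(\eta)w(\eta')\,d\mu(\eta)\,d\mu(\eta')=\frac14\big(u_x^2-u^2\big)(y(\xi,t),t).
\]
Since $u$ is bounded, $F_\xi\to\infty$, and \eqref{impl} finishes the proof.
\end{proof}

\begin{rem}
For example, among all momenta supported in a given bounded interval and satisfying $|m_0|\le1$, the infimum of the breaking time can be taken over the square waves with a single jump from $1$ to $-1$.
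\end{rem}

\end{document}
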